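\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,bm,dsfont}
\usepackage[margin=2cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{property}{Property}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathds{1}}
\newcommand{\asl}{\textnormal{A}^2\textnormal{SL}}
\newcommand{\bnet}{\beta_{\mathrm{net}}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\wt}{\widetilde}

\title{A Short Proof of Consistency for\\ Doubly Adaptive Social Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In doubly adaptive social learning ($\asl$), networked agents track a changing hypothesis while training their decision models online. Carpentiero, Bordignon, Matta, and Sayed bounded the error probability of every agent by three geometrically decaying transients plus a floor that is linear in the adaptation parameters. Their proof expands the log belief ratio into seven terms and relies on the geometric convergence of the powers of the combination matrix. We give a shorter, self-contained proof. Shifting the log belief ratios by a fixed nonnegative vector, which solves a Poisson equation on the network, yields a one-sided inequality valid for every realization of the data. Two random terms remain, and each needs one elementary second-moment estimate. The rates and the parameter range are those of the original theorem, the constants are explicit, and the combination matrix need not be primitive.
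\end{abstract}

\section{Introduction and Related Work}

Social learning algorithms allow the agents of a network to select one of finitely many hypotheses by alternating between private observation and the exchange of {\em beliefs} with their neighbors~\cite{SLBook,jadbabaie,nedic,lalitha}. In the classical theory, the true hypothesis is fixed and the likelihood models are known. The first restriction was lifted by {\em adaptive} social learning~\cite{ASL}, where old beliefs are discounted. The second was lifted by social {\em machine} learning~\cite{SML}, where the decision models are fitted offline to labeled examples.

The $\asl$ strategy of Carpentiero, Bordignon, Matta, and Sayed~\cite{A2SLconf,A2SL} handles drifts in the hypothesis and in the models together. It discounts the beliefs by a factor $1-\delta$, and it trains the models by stochastic gradient descent (SGD) with constant step-sizes $\eta$ and $\wt\eta$. Its main guarantee~\cite[Thm.~1]{A2SL} says that, up to three geometric transients, each agent errs with probability $O(\delta)+O(\eta)+O(\wt\eta)$.

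The only proof of this bound known to us is the one in~\cite{A2SL}. It estimates the mean-square distance between the scaled log belief ratio and a network average by splitting their difference into seven terms. To make the network average appear, it replaces the powers of the combination matrix by their limit and controls the remainder through the second eigenvalue. This step is customary in the area~\cite{ASL,Scala}, and it requires a primitive matrix.

Our goal is to reach the same theorem with less work. An agent errs only when a log belief ratio is {\em too small}, so a lower bound on the ratio suffices. Such a bound comes from a change of variables. We add to the ratio of agent $k$ a constant $h_k$, chosen so that the differences among the agents' average evidence cancel from the recursion. The cancellation is exact except for one remainder, and if we normalize $h$ to be nonnegative, that remainder has a favorable sign and can be dropped. No convergence of matrix powers is involved. We are left with {\em two} random terms, the prediction noise and the training error. The argument covers periodic networks and arbitrary dependence across the agents at no extra cost. Apart from elementary calculus, linear algebra, and moment inequalities, it uses only the existence and uniqueness of the Perron vector.

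The ingredients have the following origins. The equation for $h$ is the Poisson equation of a Markov chain. Up to sign and normalization, $h$ is the relative-value, or bias, vector of dynamic programming~\cite{Howard,Blackwell}, and correcting an iterate by the solution of a Poisson equation is a familiar device in stochastic approximation~\cite{BMP}. The SGD estimate is the textbook one~\cite{Sayed}, and we include its proof. From~\cite{A2SL} we retain the comparison of the learned models with the optimal ones, the use of convexity on the training error, and the final Markov and union bounds. For nonadaptive social learning, it was already known that primitivity is unnecessary~\cite{lalitha,SLBook}.

{\bf Notation}. We follow the symbols of~\cite{A2SL}. Bold letters are random, a prime marks training data, and the superscript $o$ marks optimal parameters. The norm $\|\cdot\|$ is Euclidean, $\one$ is the all-ones vector, and $\otimes$ is the Kronecker product. Inequalities between vectors hold entrywise, and $\preceq$ is the semidefinite order.

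\section{Background}

There are $K$ agents and a set of hypotheses $\Theta=\{\theta_1,\ldots,\theta_H\}$. Under hypothesis $\theta$, the feature vectors of agent $k$ have an unknown law $\ell_k^\star(\cdot|\theta)$ with finite second moment.\footnote{In~\cite{A2SL}, this moment condition is stated for the arbitrary hypothesis in force, and is applied to both prediction and training features.} Each feature vector includes a constant entry equal to $1$. At time $t$, agent $k$ holds a probability vector $\bm\mu_{k,t}$ on $\Theta$, its belief.

Agent $k$ gives weight $a_{jk}\geq0$ to the information received from agent $j$. The {\em combination matrix} $A=[a_{jk}]$ is left-stochastic, that is, $A^\top\one=\one$.

\begin{assumption}[{\bf Irreducible combination matrix}]
\label{ass:A}
The directed graph formed by the positive entries of $A$ is strongly connected.\hfill$\square$
\end{assumption}

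By the Perron--Frobenius theorem~\cite[Thm.~8.4.4]{HJ}, the null space of $I-A$ is then spanned by a single vector $v$, the Perron vector, which has positive entries and satisfies
\begin{equation}
Av=v,\qquad \one^\top v=1.
\label{eq:perron}
\end{equation}

\section{Model Learning}

Each agent $k$ has a stream of training pairs $(\bm x'_{k,t},\bm\theta'_{k,t})$ that are independent and identically distributed (iid) over time. Given the label $\theta$, the feature has law $\ell_k^\star(\cdot|\theta)$. We omit the index $t$ when only the distribution matters.

\subsection{Learning the Posterior Probabilities}

The posterior is fitted by logistic regression. The parameter $w$ stacks the blocks $w(\theta_1),\ldots,w(\theta_{H-1})$, and we set $w(\theta_H)=0$. For $\rho>0$, the loss and the cost are
\begin{equation}
Q_k(w;x,\theta)=-x^\top w(\theta)+\log\sum_{\tau\in\Theta}e^{x^\top w(\tau)}+\frac{\rho}{2}\|w\|^2,
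\qquad
J_k(w)=\E\,Q_k(w;\bm x'_k,\bm\theta'_k).
\label{eq:loss}
\end{equation}

\begin{property}[{\bf Curvature and gradient noise}]
\label{prop:cost}
There are constants $0<\nu_k\leq\xi_k$ such that, for every $w$,
\begin{equation}
\nu_kI\preceq\nabla^2J_k(w)\preceq\xi_kI.
\label{eq:hess}
\end{equation}
Moreover, $\nabla Q_k(w;\bm x'_k,\bm\theta'_k)$ has mean $\nabla J_k(w)$, and
\begin{equation}
\E\|\nabla Q_k(w;\bm x'_k,\bm\theta'_k)\|^2\leq\|\nabla J_k(w)\|^2+2\,\E\|\bm x'_k\|^2.
\label{eq:gradnoise}
\end{equation}
\end{property}
\begin{IEEEproof}
Let $s\in\mathbb R^{H-1}$ list the first $H-1$ entries of the probability vector proportional to $e^{x^\top w(\cdot)}$. Let $y_\theta\in\mathbb R^{H-1}$ be the indicator vector of $\theta$, with $y_{\theta_H}=0$. Then
\[
\nabla Q_k=(s-y_\theta)\otimes x+\rho w,\qquad
\nabla^2Q_k=\big(\mathrm{diag}(s)-ss^\top\big)\otimes xx^\top+\rho I.
\]
Here $\|s-y_\theta\|^2\leq2$, and $\mathrm{diag}(s)-ss^\top$, the covariance matrix of a random indicator vector, lies between $0$ and $I$. These bounds justify differentiation under the expectation and give~\eqref{eq:hess} with $\nu_k=\rho$ and $\xi_k=\rho+\E\|\bm x'_k\|^2$. Since $\rho w$ is deterministic, the total variance of $\nabla Q_k$ is at most the second moment of its first summand, which gives~\eqref{eq:gradnoise}.
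\end{IEEEproof}

From now on, $\nu_k$ and $\xi_k$ are {\em any} positive constants satisfying~\eqref{eq:hess}, and $w_k^o$ is the unique minimizer of $J_k$.

\subsection{Learning the Prior Probabilities}
\label{sec:prior}

The prior is fitted with the loss $\wt Q_k(u;\theta)$ obtained from~\eqref{eq:loss} by taking the scalar feature $x=1$ and a regularization parameter $\wt\rho>0$. It is therefore a special case of the preceding problem. We write $\wt\nu_k$, $\wt\xi_k$, and $u_k^o$ for its curvature constants and its minimizer.

\section{$\asl$ Strategy}

Fix $\delta\in(0,1)$ and $\eta,\wt\eta>0$. Two Bernoulli variables $\bm\alpha^{\tr}_{k,t}$ and $\bm\alpha^{\pr}_{k,t}$, with positive means $q_k^{\tr}$ and $q_k^{\pr}$, indicate whether agent $k$ receives at time $t$ its training pair and its prediction sample $\bm x_{k,t}$, respectively. Starting from deterministic $w_{k,0}$, $u_{k,0}$, and $\mu_{k,0}$, the strategy of~\cite{A2SL} runs as follows for $t\geq1$:
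\begin{subequations}
\begin{align}
\bm w_{k,t}&=\bm w_{k,t-1}-\eta\,\bm\alpha^{\tr}_{k,t}\nabla Q_k(\bm w_{k,t-1};\bm x'_{k,t},\bm\theta'_{k,t}),
\label{eq:wstep}\\
\bm u_{k,t}&=\bm u_{k,t-1}-\wt\eta\,\bm\alpha^{\tr}_{k,t}\nabla\wt Q_k(\bm u_{k,t-1};\bm\theta'_{k,t}),
\label{eq:ustep}\\
\bm\psi_{k,t}(\theta)&\propto\bm\mu_{k,t-1}^{1-\delta}(\theta)
\exp\Big\{\bm\alpha^{\pr}_{k,t}\big[\bm x_{k,t}^\top\bm w_{k,t}(\theta)-\bm u_{k,t}(\theta)\big]\Big\},
\label{eq:psistep}\\
\bm\mu_{k,t}(\theta)&\propto\prod_{j=1}^K[\bm\psi_{j,t}(\theta)]^{a_{jk}}.
\label{eq:mustep}
\end{align}
\end{subequations}
Let $\theta_0\in\Theta$ be the true hypothesis. For $\theta\neq\theta_0$, define the log belief ratio and the new evidence by
\begin{align}
\bm\beta_{k,t}(\theta)&\triangleq\log\frac{\bm\mu_{k,t}(\theta_0)}{\bm\mu_{k,t}(\theta)},\\
\bm\lambda_{k,t}(\theta)&\triangleq\bm\alpha^{\pr}_{k,t}
\big[\bm x_{k,t}^\top\bm w_{k,t}(\theta_0)-\bm x_{k,t}^\top\bm w_{k,t}(\theta)-\bm u_{k,t}(\theta_0)+\bm u_{k,t}(\theta)\big].
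\label{eq:lambda}
\end{align}
Stack them over the agents into vectors $\bm\beta_t(\theta)$ and $\bm\lambda_t(\theta)$. Taking logarithms in~\eqref{eq:psistep} and~\eqref{eq:mustep} gives
\begin{equation}
\bm\beta_t(\theta)=A^\top\big[(1-\delta)\bm\beta_{t-1}(\theta)+\bm\lambda_t(\theta)\big].
\label{eq:rec}
\end{equation}

\section{$\asl$ Learning Behavior}

As in~\cite{A2SL}, time is counted from the most recent drift, so that the earlier history enters only through the initial state. Each agent selects the hypothesis with the largest belief. Counting ties as mistakes, its error probability is
\begin{equation}
p_{k,t}\triangleq\P\big[\exists\,\theta\neq\theta_0:\ \bm\beta_{k,t}(\theta)\leq0\big].
\end{equation}

\begin{assumption}[{\bf Data properties}]
\label{ass:data}
For each $k$, the samples $\bm x_{k,t}$ are iid over time with law $\ell_k^\star(\cdot|\theta_0)$, and each of the two indicator sequences is iid over time. The prediction data, the training data, the prediction indicators, and the training indicators form four mutually independent families. The data of different agents may be dependent.\hfill$\square$
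\end{assumption}

Let $\bm\lambda^o_{k,t}(\theta)$ be the evidence~\eqref{eq:lambda} computed with $w_k^o,u_k^o$ in place of $\bm w_{k,t},\bm u_{k,t}$. For each $k$, these variables are iid over time and have finite variance. Their means $g_k(\theta)\triangleq\E\,\bm\lambda^o_{k,t}(\theta)$ form a vector $g(\theta)$.

\begin{assumption}[{\bf Global identifiability}]
\label{ass:ident}
For every $\theta\neq\theta_0$, we have $\bnet(\theta)\triangleq v^\top g(\theta)>0$.\hfill$\square$
\end{assumption}

The next statement is Theorem~1 of~\cite{A2SL}, without its primitivity assumption.

\begin{theorem}[{\bf $\asl$ consistency}]
\label{th:main}
Let Assumptions~\ref{ass:A}--\ref{ass:ident} hold, and let all initial beliefs be positive. Suppose that, for every $k$,
\begin{equation}
\delta<q_k^{\tr}\min\bigg\{\frac{\nu_k^2}{\xi_k^2},\frac{\wt\nu_k^2}{\wt\xi_k^2}\bigg\},\qquad
\eta<\min\bigg\{\frac{2\nu_k}{\xi_k^2},\eta_k^o\bigg\},\qquad
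\wt\eta<\min\bigg\{\frac{2\wt\nu_k}{\wt\xi_k^2},\wt\eta_k^o\bigg\},
\label{eq:cond}
\end{equation}
where $\eta_k^o$ and $\wt\eta_k^o$ are the smaller roots of the respective polynomials
\begin{equation}
q_k^{\tr}(\xi_k^2y^2-2\nu_ky)+\delta,\qquad
q_k^{\tr}(\wt\xi_k^2y^2-2\wt\nu_ky)+\delta.
\label{eq:poly}
\end{equation}
Then the rates
\begin{equation}
\varphi_k\triangleq1-2\eta q_k^{\tr}\nu_k+\eta^2q_k^{\tr}\xi_k^2,\qquad
\wt\varphi_k\triangleq1-2\wt\eta q_k^{\tr}\wt\nu_k+\wt\eta^2q_k^{\tr}\wt\xi_k^2
\end{equation}
belong to $(0,1)$, and for all $k$ and $t$,
\begin{align}
\E\|\bm w_{k,t}-w_k^o\|^2&\leq\varphi_k^t\|w_{k,0}-w_k^o\|^2+2\eta\,\E\|\bm x'_k\|^2/\nu_k,
\label{eq:wbound}\\
\E\|\bm u_{k,t}-u_k^o\|^2&\leq\wt\varphi_k^t\|u_{k,0}-u_k^o\|^2+2\wt\eta/\wt\nu_k.
\label{eq:ubound}
\end{align}
Furthermore, with $\varphi\triangleq\max_k\varphi_k$ and $\wt\varphi\triangleq\max_k\wt\varphi_k$,
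\begin{equation}
p_{k,t}\leq\delta\big(c_1\varphi^t+c_2\wt\varphi^t\big)+c_3(1-\delta)^{2t}+c_4\delta+c_5\eta+c_6\wt\eta.
\label{eq:main}
\end{equation}
The constants $c_1,\ldots,c_6$, given in~\eqref{eq:c34} and~\eqref{eq:c12}, do not depend on $k$ or $t$.
\end{theorem}
\begin{IEEEproof}
The proof is given in Appendix~\ref{app:proof}.
\end{IEEEproof}

The constants play the same roles as in~\cite{A2SL}. The steady-state constants $c_4,c_5,c_6$ depend neither on the adaptation parameters nor on the initial state. The constant $c_3$ involves $\delta$ and the initial beliefs only through the products $\delta\beta_{j,0}(\theta)$, and stays bounded as $\delta\to0$. The constant $c_1$ is proportional to the initial squared error of the posterior models, and contains the geometric sum of ratio $\chi=(1-\delta)/\varphi$. The corresponding sums in~\cite{A2SL} have ratios $(1-\delta)/\varphi_j\geq\chi$ and are truncated after $t$ terms, a truncation that our proof also allows. The same holds for $c_2$ and the prior models.\footnote{We do not reproduce the constants printed in~\cite{A2SL} verbatim, because they need small corrections. For example, the factors $7$ and $H-1$ arising in that proof are missing from its final expressions, and $\bnet$ enters its $c_3$ with the wrong sign. With $H=2$, optimal initial parameters, and $\delta\beta_{j,0}=-\bnet$ for all $j$, the printed $c_1,c_2,c_3$ vanish, although~\eqref{eq:rec} shows that $p_{k,1}\to1$ as $\delta\to0$. These corrections do not affect the form of~\eqref{eq:main}.}

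Conditions~\eqref{eq:cond} tie the step-sizes to $\delta$. The proof uses this tie only in its last step, so the steady-state conclusion~\cite[Cor.~1]{A2SL} holds without it.

\begin{corollary}[{\bf $\asl$ steady-state performance}]
Let Assumptions~\ref{ass:A}--\ref{ass:ident} hold, and let all initial beliefs be positive. If $\delta\in(0,1)$, $\eta<\min_j\nu_j/\xi_j^2$, and $\wt\eta<\min_j\wt\nu_j/\wt\xi_j^2$, then
\begin{equation}
\limsup_{t\to\infty}p_{k,t}\leq c_4\delta+c_5\eta+c_6\wt\eta.
\end{equation}
\end{corollary}
\begin{IEEEproof}
Inequality~\eqref{eq:master} is derived under these conditions alone. The sum over $m$ in it is at most a constant times $t\max\{1-\delta,\varphi,\wt\varphi\}^t$, which tends to zero.
\end{IEEEproof}

\section{Illustrative Examples}

The mixing properties of the network affect~\eqref{eq:main} only through the vector $h$ in $c_4$. This is the solution of $h-A^\top h=\bnet\one-A^\top g$ whose smallest entry is zero, where we omit the argument $\theta$. We evaluate it in two cases, neither of which is needed for the proof.

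\subsection{Primitive Networks}

Suppose, as in~\cite{A2SL}, that $|[A^i]_{jk}-v_j|\leq\kappa\zeta^i$ for all $i\geq1$, with $\zeta<1$. The series $\sum_{i\geq1}[\bnet\one-(A^\top)^ig]$ converges and, by telescoping, solves the equation for $h$. Subtracting its smallest entry gives
\[
\max_jh_j\leq\frac{2\kappa\zeta}{1-\zeta}\sum_{j=1}^K|g_j|.
\]
Thus $c_4$ can be bounded in terms of the mixing constants used in~\cite{A2SL}.

\subsection{A Periodic Network}

Let two agents swap their beliefs at each step, so that $a_{12}=a_{21}=1$. The powers of $A$ have no limit, and the proof in~\cite{A2SL} does not apply. Theorem~\ref{th:main} does apply, with $\bnet=(g_1+g_2)/2$. If $g_1\geq g_2$, then $h_1=(g_1-g_2)/2$ and $h_2=0$.

\section{Conclusion}

The consistency theorem for $\asl$ follows from one change of variables and two second-moment estimates, together with the standard SGD bound. After the change of variables, the network acts only through weights that sum to at most one and are individually at most $\delta$. The first fact prevents the training errors from accumulating, and the second averages out the prediction noise.

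\appendices

\section{Proof of Theorem~\ref{th:main}}
\label{app:proof}

The first polynomial in~\eqref{eq:poly} is positive at $0$, has its minimum at $\nu_k/\xi_k^2$, and is negative there by~\eqref{eq:cond}. Its value at $\eta$ is $\varphi_k-(1-\delta)$. The second polynomial behaves in the same way. Hence~\eqref{eq:cond} implies, for all $k$,
\begin{align}
&\eta<\nu_k/\xi_k^2,\qquad \wt\eta<\wt\nu_k/\wt\xi_k^2,
\label{eq:small}\\
&\varphi_k>1-\delta,\qquad \wt\varphi_k>1-\delta.
\label{eq:slow}
\end{align}
Up to and including~\eqref{eq:master}, we use only~\eqref{eq:small}.

\subsection{The SGD recursions}

Fix $w$ and put $d=w-w_k^o$. Since $\nabla J_k(w_k^o)=0$, the bounds~\eqref{eq:hess} give $d^\top\nabla J_k(w)\geq\nu_k\|d\|^2$ and $\|\nabla J_k(w)\|\leq\xi_k\|d\|$. The training pair and the indicator at time $t$ are independent of each other and of $\bm w_{k,t-1}$. Expanding the square and using~\eqref{eq:gradnoise},
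\begin{align*}
\E\big[\|\bm w_{k,t}-w_k^o\|^2\,\big|\,\bm w_{k,t-1}=w\big]
&=\|d\|^2-2\eta q_k^{\tr}d^\top\nabla J_k(w)+\eta^2q_k^{\tr}\,\E\|\nabla Q_k(w;\bm x'_k,\bm\theta'_k)\|^2\\
&\leq\varphi_k\|d\|^2+2\eta^2q_k^{\tr}\,\E\|\bm x'_k\|^2.
\end{align*}
We have $\varphi_k\geq q_k^{\tr}(1-\eta\nu_k)^2\geq0$, while~\eqref{eq:small} gives $1-\varphi_k\geq\eta q_k^{\tr}\nu_k>0$. Taking expectations and iterating proves~\eqref{eq:wbound}. By Sec.~\ref{sec:prior}, inequality~\eqref{eq:ubound} is the special case $\bm x'_k=1$.

\subsection{A lower bound on the log belief ratios}

Fix $\theta\neq\theta_0$ and omit it from the notation. The range of $I-A^\top$ is the orthogonal complement of the null space of $I-A$, so it consists of the vectors orthogonal to $v$. By~\eqref{eq:perron}, $v^\top(\bnet\one-A^\top g)=\bnet-v^\top g=0$. Therefore the Poisson equation
\begin{equation}
h-A^\top h=\bnet\one-A^\top g
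\label{eq:poisson}
\end{equation}
has a solution. Since $A^\top\one=\one$, we can add a multiple of $\one$ to arrange that $\min_jh_j=0$. The vector $h$ depends only on $A$ and $g$.

\begin{lemma}[{\bf Pathwise lower bound}]
\label{lem:path}
Fix $k$ and $t$. Let $B\triangleq\max_j|\bnet-\delta\beta_{j,0}|$ and $\omega_{m,j}\triangleq\delta(1-\delta)^m[A^{m+1}]_{jk}$. For every realization of the data,
\begin{equation}
\delta\bm\beta_{k,t}\geq\bnet-\delta h_k-(1-\delta)^tB+\sum_{m=0}^{t-1}\sum_{j=1}^K\omega_{m,j}(\bm\lambda_{j,t-m}-g_j).
\label{eq:path}
\end{equation}
\end{lemma}
\begin{IEEEproof}
Put $\bm z_i\triangleq\delta(\bm\beta_i+h)-\bnet\one$. By~\eqref{eq:rec}, and then by~\eqref{eq:poisson} and $h\geq0$,
\begin{align*}
\bm z_i-(1-\delta)A^\top\bm z_{i-1}
&=\delta A^\top\bm\lambda_i+\delta\big(h-A^\top h-\bnet\one\big)+\delta^2A^\top h\\
&\geq\delta A^\top(\bm\lambda_i-g).
\end{align*}
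Also $\bm z_0\geq-B\one$. Multiplication by $A^\top$ preserves inequalities and fixes $\one$, so iterating gives
\[
\bm z_t\geq-(1-\delta)^tB\one+\delta\sum_{m=0}^{t-1}(1-\delta)^m(A^\top)^{m+1}(\bm\lambda_{t-m}-g).
\]
The $k$-th entry of this inequality is~\eqref{eq:path}.
\end{IEEEproof}

\subsection{Proof of bound~\eqref{eq:main}}

The weights are nonnegative and satisfy $\sum_j\omega_{m,j}=\delta(1-\delta)^m$. In particular, each is at most $\delta$, and
\begin{equation}
\sum_{m,j}\omega_{m,j}\leq1,\qquad \sum_{m,j}\omega_{m,j}^2\leq\delta.
\label{eq:weights}
\end{equation}
The double sum in~\eqref{eq:path} equals $\bm n+\bm e$, where the prediction noise and the training error are
\[
\bm n\triangleq\sum_{m,j}\omega_{m,j}(\bm\lambda^o_{j,t-m}-g_j),\qquad
\bm e\triangleq\sum_{m,j}\omega_{m,j}(\bm\lambda_{j,t-m}-\bm\lambda^o_{j,t-m}).
\]
On the event $\bm\beta_{k,t}\leq0$, Lemma~\ref{lem:path} gives $0<\bnet\leq\delta h_k+(1-\delta)^tB-\bm n-\bm e$. The square of a sum of four numbers is at most four times the sum of their squares, so Markov's inequality yields
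\begin{equation}
\P[\bm\beta_{k,t}\leq0]\leq\frac{4}{\bnet^2}\Big(\delta^2h_k^2+(1-\delta)^{2t}B^2+\E\,\bm n^2+\E\,\bm e^2\Big).
\label{eq:markov}
\end{equation}

{\em Prediction noise}. For each fixed $j$, the summands of $\bm n$ are independent and centered. Applying Minkowski's inequality across the agents, and then Cauchy--Schwarz and~\eqref{eq:weights},
\begin{equation}
\sqrt{\E\,\bm n^2}\leq\sum_j\Big(\mathrm{Var}(\bm\lambda^o_{j,1})\sum_m\omega_{m,j}^2\Big)^{1/2}\leq\sqrt{\delta V},
\qquad V\triangleq\sum_j\mathrm{Var}(\bm\lambda^o_{j,1}).
\label{eq:noise}
\end{equation}

{\em Training error}. By~\eqref{eq:lambda}, the difference $\bm\lambda_{j,i}-\bm\lambda^o_{j,i}$ is a sum of four terms, each involving a different block of the parameter errors. Hence
\[
(\bm\lambda_{j,i}-\bm\lambda^o_{j,i})^2\leq4\bm\alpha^{\pr}_{j,i}\Big(\|\bm x_{j,i}\|^2\|\bm w_{j,i}-w_j^o\|^2+\|\bm u_{j,i}-u_j^o\|^2\Big).
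\]
The indicator, the prediction sample, and the parameters on the right are mutually independent by Assumption~\ref{ass:data}. By~\eqref{eq:wbound} and~\eqref{eq:ubound}, the expectation is therefore at most $4(D\varphi^i+\wt D\wt\varphi^i+S\eta+\wt S\wt\eta)$, where
\begin{align*}
D&\triangleq\max_j\,q_j^{\pr}\,\E\|\bm x_j\|^2\,\|w_{j,0}-w_j^o\|^2,&
\wt D&\triangleq\max_j\,q_j^{\pr}\|u_{j,0}-u_j^o\|^2,\\
S&\triangleq\max_j\,2q_j^{\pr}\,\E\|\bm x_j\|^2\,\E\|\bm x'_j\|^2/\nu_j,&
\wt S&\triangleq\max_j\,2q_j^{\pr}/\wt\nu_j.
\end{align*}
Since the weights sum to at most one, Cauchy--Schwarz gives
\begin{align}
\E\,\bm e^2&\leq\sum_{m,j}\omega_{m,j}\,\E(\bm\lambda_{j,t-m}-\bm\lambda^o_{j,t-m})^2\nonumber\\
&\leq4\delta\sum_{m=0}^{t-1}(1-\delta)^m\big(D\varphi^{t-m}+\wt D\wt\varphi^{t-m}\big)+4\big(S\eta+\wt S\wt\eta\big).
\label{eq:train}
\end{align}

Insert~\eqref{eq:noise} and~\eqref{eq:train} into~\eqref{eq:markov}, use $\delta^2\leq\delta$, and sum over $\theta\neq\theta_0$. With $\Gamma\triangleq16\sum_{\theta\neq\theta_0}\bnet^{-2}(\theta)$, we obtain
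\begin{equation}
p_{k,t}\leq\Gamma\delta\sum_{m=0}^{t-1}(1-\delta)^m\big(D\varphi^{t-m}+\wt D\wt\varphi^{t-m}\big)
+c_3(1-\delta)^{2t}+c_4\delta+c_5\eta+c_6\wt\eta,
\label{eq:master}
\end{equation}
where
\begin{equation}
c_3\triangleq4\sum_{\theta\neq\theta_0}\frac{B^2(\theta)}{\bnet^2(\theta)},\quad
c_4\triangleq4\sum_{\theta\neq\theta_0}\frac{V(\theta)+\max_jh_j^2(\theta)}{\bnet^2(\theta)},\quad
c_5\triangleq\Gamma S,\quad c_6\triangleq\Gamma\wt S.
\label{eq:c34}
\end{equation}
Finally, by~\eqref{eq:slow}, the ratios $\chi\triangleq(1-\delta)/\varphi$ and $\wt\chi\triangleq(1-\delta)/\wt\varphi$ are less than one. Summing the two geometric series in~\eqref{eq:master} gives~\eqref{eq:main} with
\begin{equation}
c_1\triangleq\frac{\Gamma D}{1-\chi},\qquad c_2\triangleq\frac{\Gamma\wt D}{1-\wt\chi}.
\label{eq:c12}
\end{equation}
This proves Theorem~\ref{th:main}.\hfill$\blacksquare$

\end{document}
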